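Claude

*Autonomous unpublished manuscript*

# Mixtures of Mycielski-regular measures

## 1 The problem

**1A The question** The note Fremlin 10, cited below as GO, studies the measures for which nearest-neighbour interpolation from a random sample recovers every measurable function. Proposition 2M there asserts that these measures form a convex set on every metric space. I will show that this is false, and examine the question which then arises:

> Which mixtures of Mycielski-regular measures are Mycielski-regular, and on which spaces are all of them?

The gap is in part (c) of the proof of GO 2M. The error made by a sample from one component is there integrated against the mixture, while the hypothesis controls only its integral against that component.

**1B Definitions** Let $(X,\rho)$ be a metric space, with open balls $U(x,\delta)$ and closed balls $B(x,\delta)$. A 'measure' on $X$ will be a finite Borel measure carried by a separable set. Nothing changes on passing to completions or to conegligible subspaces (GO 2L, 2N). I write $\nu\llcorner E$ for the measure $A\mapsto\nu(A\cap E)$.

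Let $\mu$ be a probability measure and $\lambda=\mu^{\mathbb N}$. For $\omega\in X^{\mathbb N}$ put $\omega[n]=\{\omega(i):i<n\}$. The **neighbour** of $x$ in $\omega{\restriction}n$ is the nearest point of $\omega[n]$, ties going to the least index. The **tile** of $z$ consists of the points whose neighbour is $z$, and $F(\omega{\restriction}n,f)(x)$ is the value of $f$ at the neighbour of $x$. The following notions are from GO.

(a) $\mu$ is **Mycielski-regular**, or just **regular**, if for each measurable $f:X\to\mathbb R$ we have $F(\omega{\restriction}n,f)\to f$ in measure for $\lambda$-almost every $\omega$. Non-negative multiples of such a $\mu$ will also be called regular.

(b) $\mu$ has **moderated tesselations** if for each $\epsilon>0$ there is an $M$ for which the following events have summable probabilities: the tiles of $\omega{\restriction}n$ which have measure at least $M/n$ have total measure at least $\epsilon$. Here each tile is taken with its sample point removed. Such a measure is regular (GO 2J).

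(c) $\mu$ has the **Lebesgue density property** if, for each Borel set $D$, $\mu(D\cap B(x,\delta))/\mu B(x,\delta)\to1$ as $\delta\downarrow0$ for almost every $x\in D$.

**1C Results (a)** For regular probability measures $\mu_0,\dots,\mu_{m-1}$ there is always a graph on $\{0,\dots,m-1\}$ such that a mixture $\sum\alpha_i\mu_i$ is regular iff $\{i:\alpha_i>0\}$ is a clique (2D).

**(b)** This is best possible. Every finite graph occurs (4C, §5) on each of the following spaces:

(α) the Heisenberg group with its Korányi metric;

(β) any infinite-dimensional Banach space;

(γ) any uncountable complete separable metric space, after a suitable change of the metric by a factor of at most $1+\epsilon$, where $\epsilon>0$ is arbitrary. For the real line the new metric can be translation-invariant.

**(c)** On each of these spaces there are two atomless, compactly supported probability measures with moderated tesselations, and a Borel set $E$, such that for every proper mixture of the two
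$$F(\omega{\restriction}n,\chi E)\to1-\chi E\quad\text{in measure, for almost every }\omega$$
(4B). In cases (β) and (γ) both measures also have the Lebesgue density property.

**(d)** The regular probability measures on a Banach space form a convex set iff the space is finite-dimensional. On a complete separable metric space they form a convex set for every bi-Lipschitz equivalent metric iff the space is countable (5D).

**(e)** There is a compact metric space on which they form a convex set although not every measure is regular (§6).

**1D Earlier work** Classes of regular measures are given in GO and Bass 12. The standard way to make an irregular measure is to place a light point nearer to many others than these are to one another. This goes back to Preiss 79, was applied to nearest neighbours in Cérou & Guyader 06, and appears in GO 1D. I use it too.

The closest result I know is in Pestov p25. On every complete separable metric space which is not σ-finite-dimensional in the sense of Preiss 83, there are a measure and a set for which the mean nearest-neighbour error does not tend to $0$. Pestov applies this to the Heisenberg group, and to uniformly equivalent metrics on uncountable complete separable spaces. Those constructions do not require the measure to be a sum of regular ones. By 1Ce this requirement cannot be added to Pestov's theorem, so more information about the geometry is needed; it is provided by the 'traps' of 4A. Other borrowed ideas are credited where they are used.

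## 2 What is true of mixtures

In §§2–3, $(X,\rho)$ is separable.

**2A Definition** For a measure $\nu$, a **$\nu$-process** is a Poisson process on $X\times\left]0,\infty\right[$ whose intensity is the product of $\nu$ and Lebesgue measure. Think of $(y,s)$ as the arrival of $y$ at time $s$. The **winner** at $(x,t)$ in a process $\Pi$ is the $(y,s)\in\Pi$ with $s\le t$ which minimizes $\rho(x,y)$, and subject to this minimizes $s$.

I will say that $\nu$ **resists** $\nu'$ if, for a $\nu$-process $\Pi$ and an independent $\nu'$-process $\Pi'$,
$$\lim_{t\to\infty}\nu\{x:\text{the winner at }(x,t)\text{ in }\Pi\cup\Pi'\text{ exists and belongs to }\Pi'\}=0$$
almost surely.

A winner remains the winner in any subprocess containing it. This observation comes from the argument of GO 2M.

**2B Lemma** A measure $\nu$ is regular iff $\nu\llcorner E$ resists $\nu\llcorner(X\setminus E)$ for every Borel set $E$.

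**proof** We may suppose that $\nu\ne0$. Listed in order of arrival, the points of a $\nu$-process are independent with law $\nu/\nu X$, and winners are neighbours. The arrivals in $E$ and in $X\setminus E$ form independent processes. So the conditions for $E$ and $X\setminus E$ together say that $F(\omega{\restriction}n,\chi E)\to\chi E$ in measure, almost surely.

Indicator functions are enough for regularity. Given $f$ and $\epsilon>0$, finitely many Borel sets, on each of which $f$ oscillates by at most $\epsilon$, cover all but $\epsilon$ of the measure. We have $|F(\omega{\restriction}n,f)(x)-f(x)|\le\epsilon$ whenever $x$ and its neighbour lie in the same one of these sets.

**2C Lemma** (a) If $\nu$ resists $\nu'$ and $\nu''\le\nu'$, then $\nu$ resists $\nu''$.

(b) If $\nu$ resists $\nu'$ and $\nu''$, it resists $\nu'+\nu''$.

(c) If $\nu$ resists $\nu'$, then $a\nu$ resists $b\nu'$ for all $a,b\ge0$.

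(d) If every $\nu_j$ resists $\nu'$ and $\nu=\sum_{j\in\mathbb N}\nu_j$ is finite, then $\nu$ resists $\nu'$.

(e) $\nu$ resists $\nu'$ if their supports are disjoint, or if $\nu$ is point-supported and singular to $\nu'$.

**proof (a)** Realize the $\nu''$-process $\Pi''$ as a subset of $\Pi'$. A member of $\Pi$ which wins in $\Pi\cup\Pi'$ also wins in $\Pi\cup\Pi''$.

**(b)** Take three independent processes. A member of $\Pi'$ which wins in $\Pi\cup\Pi'\cup\Pi''$ also wins in $\Pi\cup\Pi'$, and similarly for $\Pi''$.

**(c)** The case $a=0$ is trivial. Otherwise $\nu$ resists $\frac ba\nu'$, by (a) and (b); now rescale time.

**(d)** Let $\Pi$ be a union of independent $\nu_j$-processes $\Pi_j$, and $W_t$ the set of $x$ at which a member of $\Pi'$ wins in $\Pi\cup\Pi'$ at time $t$. That member also wins in $\Pi_j\cup\Pi'$. So almost surely $\nu_jW_t\to0$ for every $j$, and $\nu W_t\to0$ by dominated convergence.

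**(e)** In the first case the arrivals of $\Pi$ are almost surely dense in the support of $\nu$, and those of $\Pi'$ lie in a disjoint closed set. In the second, almost surely every atom of $\nu$ arrives in $\Pi$ and none arrives in $\Pi'$. In both cases the winner eventually belongs to $\Pi$, for $\nu$-almost every $x$.

**2D Theorem** (a) If $\nu$ is regular and $\nu'\le c\nu$ for some constant $c$, then $\nu'$ is regular.

(b) Let $\mu_0,\dots,\mu_{m-1}$ be regular. Join distinct $i$ and $j$ by an edge if $\mu_i+\mu_j$ is regular. Then, for $\alpha_i\ge0$, $\sum_{i<m}\alpha_i\mu_i$ is regular iff $\{i:\alpha_i>0\}$ is a clique.

(c) A finite sum of regular measures with disjoint supports is regular.

**proof (a)** Write the density of $\nu'$ with respect to $\nu$ as $\sum_jc_j\chi A_j$, with $c_j\ge0$ and $A_j$ Borel. Let $E$ be Borel. By 2B, $\nu\llcorner(A_j\cap E)$ resists $\nu\llcorner(X\setminus(A_j\cap E))$. By 2Ca and 2Cc, $c_j\nu\llcorner(A_j\cap E)$ resists $\nu'\llcorner(X\setminus E)$. By 2Cd, so does $\nu'\llcorner E$. Now apply 2B.

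**(b)** Necessity follows from (a). Suppose that $J=\{i:\alpha_i>0\}$ is a clique, and let $E$ be Borel. For $i,j\in J$, distinct or not, $\mu_i\llcorner E+\mu_j\llcorner(X\setminus E)$ is regular by (a). So $\mu_i\llcorner E$ resists $\mu_j\llcorner(X\setminus E)$. Using 2C to insert the weights and sum, first over $j$ and then over $i$, we obtain the condition of 2B.

**(c)** Sum in the same way, using 2Ce for the terms with $i\ne j$.

## 3 Uncrowded measures

**3A Definitions** For a probability measure $\mu$, $z\in X$ and $t>0$, set
$$R(z,t)=\{x:\mu U(x,\rho(x,z))\le t\}.$$
The function $(x,z)\mapsto\mu U(x,\rho(x,z))$ is lower semi-continuous, hence Borel. For $t\le1$ and any $x$,
$$\mu\{z:x\in R(z,t)\}\ge t.\tag{1}$$
Indeed, put $\delta=\sup\{r:\mu U(x,r)\le t\}$. The set in (1) is $X$ if $\delta=\infty$. Otherwise it is $B(x,\delta)$, which has measure $\lim_{r\downarrow\delta}\mu U(x,r)\ge t$.

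Call $\mu$ **nearly uncrowded** if, whenever $\epsilon>0$ and $L\ge1$, there are a $C>0$ and Borel sets $A_n$, $Z_n$ such that $\sum_nn\mu Z_n<\infty$ and, for all large $n$,
$$\mu A_n\ge1-\epsilon,\qquad\mu\bigl(A_n\cap R(z,\tfrac Ln)\bigr)\le\tfrac Cn\ \text{ for every }z\in X\setminus Z_n.$$
Call $\mu$ **uncrowded** if the $Z_n$ can always be taken empty.

Estimates for such sets, combined with the bounded differences inequality, are a standard tool; see Devroye & Györfi 85, Devroye Györfi Krzyżak & Lugosi 94 and, for the sets in metric spaces, Györfi Pestov Walk & Weiss p26. The inequality (McDiarmid 89) says that a function of $n$ independent variables, which changes by at most $c$ when one variable changes, exceeds its mean by $\epsilon$ with probability at most $\exp(-2\epsilon^2/nc^2)$.

**3B Lemma** (a) A nearly uncrowded probability measure $\mu$ has moderated tesselations.

(b) An uncrowded probability measure $\mu$ resists every measure $\nu$ singular to it.

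**proof (a)** Given $\epsilon>0$, take $L\ge1$ with $e^{-L}\le\epsilon$, and $C$, $A_n$, $Z_n$ as in 3A. Set
$$D_n(\omega)=X\setminus\bigcup\{A_n\cap R(z,\tfrac Ln):z\in\omega[n]\setminus Z_n\}.$$
By (1) and Fubini's theorem, the mean of $\mu D_n$ is at most $\epsilon+e^{-L}+n\mu Z_n\le3\epsilon$ for large $n$. Changing one sample point changes $\mu D_n$ by at most $C/n$. So, for large $n$, outside an event of probability at most $\exp(-2\epsilon^2n/C^2)+n\mu Z_n$,
$$\mu D_n\le4\epsilon,\qquad\omega[n]\cap Z_n=\emptyset.\tag{2}$$
These probabilities are summable. From the definition of $D_n$,
$$\text{if }x\notin D_n\text{ and }\rho(x,z)\le\rho(x,\omega[n]),\text{ then }x\in A_n\cap R(z,\tfrac Ln).\tag{3}$$
When (2) holds, therefore, each tile has measure at most $C/n$ outside $D_n$. A tile of measure at least $2C/n$ has at least half its measure in $D_n$, so such tiles have total measure at most $8\epsilon$. As $\epsilon$ is arbitrary, this proves (a).

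**(b)** Keep this notation, with $Z_n=\emptyset$. Choose a closed set $K$ with $\mu K\ge1-\epsilon$ and $\nu K=0$, and an open $G\supseteq K$ with $\nu G\le\epsilon/C$. Let $\omega$ list the arrivals of the $\mu$-process, $n(t)$ of them by time $t$. Let $n'(t)$ count the arrivals of the $\nu$-process in $G$ by time $t$.

Almost surely $n'(t)/n(t)\to\nu G$, (2) holds for all large $n$, and the winner at almost every $x\in K$ eventually lies in $G$. By (3), each arrival of the $\nu$-process wins on a set of measure at most $C/n(t)$ outside $D_{n(t)}$. So the set won by the $\nu$-process has measure with upper limit at most $\epsilon+4\epsilon+C\nu G\le6\epsilon$.

**3C Corollary** (a) If every atomless regular probability measure on $X$ is uncrowded, the regular probability measures on $X$ form a convex set.

(b) If every atomless probability measure on $X$ is uncrowded, every measure on $X$ is regular.

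**proof (a)** Let $\nu=\nu_0+\nu_1$, where both terms are regular, and let $E$ be Borel. Then $\nu\llcorner E$ is the sum of a point-supported measure and the atomless parts of $\nu_0\llcorner E$ and $\nu_1\llcorner E$. The last two are regular by 2Da. All three resist $\nu\llcorner(X\setminus E)$, by 2Ce, 3Bb and 2Cc. Apply 2Cd and 2B.

**(b)** Argue in the same way with the point-supported and atomless parts of $\nu\llcorner E$.

**3D Corollary** Every measure on a finite-dimensional normed space is regular.

**proof** Partition the unit sphere into $\gamma$ Borel sets of diameter less than $1$. Given $z$, these divide $X\setminus\{z\}$ into $\gamma$ cones with vertex $z$. Suppose that $x=z+av$ and $y=z+bw$ are in the same cone, where $\|v\|=\|w\|=1$ and $0<b\le a$. Then $\|x-y\|\le(a-b)+b\|v-w\|<a$.

So if $x\in R(z,t)$, the part of its cone within distance $\|x-z\|$ of $z$ has measure at most $t$. Taking an increasing union in each cone, $\mu R(z,t)\le\gamma t$ for every atomless probability measure $\mu$. Now use 3Cb.

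**Remark** This covers GO 8A. The estimate is the familiar cone lemma of Stone 77 and Devroye & Györfi 85, and I claim no novelty for it; it is included for use in 5D.

## 4 The construction

**4A Definitions (a)** For a finite set $P\subseteq X$ and $a,b\in P$, put
$$\operatorname{rk}(a,b)=\#\{c\in P:\rho(a,c)<\rho(a,b)\}.$$
An **$\epsilon$-trap** consists of disjoint non-empty finite sets $P$, $Q$ and a set $P'\subseteq P$, with $\#(P\setminus P')\le\epsilon\#(P)$, such that

(T1) for each $a\in P'$ there is a $q\in Q$ with $\rho(a,q)<\rho(a,b)$ for every $b\in P\setminus\{a\}$;

(T2) $\#\{a\in P'\setminus\{b\}:\operatorname{rk}(a,b)\le r\}\le5r$ whenever $b\in P$ and $r\ge1$.

Thus $Q$ attracts nearly all of $P$, but when $Q$ is removed no point of $P$ takes over its role.

**(b)** A trap is **linear** if $P'=P$ and $P$ can be enumerated so that $\rho(a_i,a_j)<\rho(a_i,a_k)$ whenever $i\le j<k$ or $k<j\le i$. For such an enumeration $\operatorname{rk}(a_i,a_j)\ge|i-j|$, so (T2) is automatic.

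**(c)** A non-empty metric space is **rich** if for each $\epsilon>0$ there is an $H$ such that every non-empty open set includes $\epsilon$-traps with $\#(Q)=H$ and $\#(P)$ arbitrarily large. It is **linearly rich** if these traps can be taken linear.

**4B Theorem** Let $(X,\rho)$ be complete and rich, and $O\subseteq X$ a non-empty open set. There are atomless probability measures $\mu_0$, $\mu_1$, with the same compact support $K\subseteq O$, and a Borel set $E$ with $\mu_0E=0$ and $\mu_1E=1$, such that

(i) $\mu_0$ and $\mu_1$ have moderated tesselations, so are regular;

(ii) if $0<\alpha<1$ and $\mu'=(1-\alpha)\mu_0+\alpha\mu_1$, then $F(\omega{\restriction}n,\chi E)\to1-\chi E$ in $\mu'$-measure for $(\mu')^{\mathbb N}$-almost every $\omega$.

If $X$ is linearly rich, we can arrange also that

(iii) $\mu_0$ and $\mu_1$ have the Lebesgue density property.

**proof (a)** Let $H_j$ be the number provided by 4Ac for $\epsilon=2^{-j}$. I construct a tree of closed balls, called **cells**, listed as $\sigma_0,\sigma_1,\dots$. Each cell $\tau$ has a colour ($0$ or $1$), a mass $m_\tau>0$ and a batch number $j(\tau)$. Start with a cell $\sigma_0\subseteq O$ of positive radius, colour $0$, mass $1$ and batch $0$, and put $\eta_0=\frac14$, $T_{-1}=0$.

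At the start of stage $l$, the list consists of the cells of batches $0,\dots,l$, in order of batch. The cells $\sigma_k$ with $k<l$ have been divided, and $\eta_0,\dots,\eta_l$ are known. For a listed cell put $w_\tau=\eta_{j(\tau)}m_\tau/H_{j(\tau)}$. Stage $l$ has three steps.

First, choose an integer $T_l>T_{l-1}$ such that
$$\sum_{j(\tau)\le l}H_{j(\tau)}\exp\Bigl(-\frac{T_lw_\tau}{l+1}\Bigr)\le2^{-l}.\tag{4}$$

Second, divide $\sigma=\sigma_l$. Write $j=j(\sigma)$. In the concentric open ball of half the radius, take a $2^{-j}$-trap (linear, if $X$ is linearly rich) with $\#(Q)=H_j$ and $\#(P)\ge2^{l+1}T_l$. The **children** of $\sigma$ are closed balls centred at the points of $P\cup Q$. Their common positive radius is at most half that of $\sigma$, and so small that
$$\rho(a,b)<\rho(a,c)\ \Longrightarrow\ \rho(x,y)<\rho(x,z)\tag{5}$$
whenever $x$, $y$, $z$ belong to the children with centres $a$, $b$, $c$. The case $a=b$ is included, so the children are disjoint.

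Children centred in $P$ are **ordinary**; they have the colour of $\sigma$ and mass $p_l=(1-\eta_j)m_\sigma/\#(P)$. Among them, those centred in $P'$ are **good**. Children centred in $Q$ are the **hubs** of $\sigma$; they have the opposite colour and mass $w_\sigma$. All the children are appended to the list as batch $l+1$.

Third, set $\eta_{l+1}=\min(\frac12\eta_l,2^{-l}p_l^2)$.

Note that the mass of the hubs of a cell is fixed when the cell is created, while the number of its ordinary children is chosen only when it is divided. We have
$$T_lp_l\le2^{-l-1}.\tag{6}$$

**(b)** Every cell is eventually divided, and radii and masses are at least halved in each generation. Also $j(\sigma_l)\to\infty$ and $m_{\sigma_l}\to0$. As $X$ is complete, the branches of the tree correspond to the points of a compact set $K\subseteq O$. There is an atomless probability measure $\mu$ on $K$ with $\mu\tau=m_\tau$ for every cell $\tau$.

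From now on I work in $K$, and identify cells with their traces on $K$, which are open-and-closed. Applying (5) in the last cell containing both $x$ and $z$, we see that for any cell $\tau$
$$x,y\in\tau,\ z\notin\tau\ \Longrightarrow\ \rho(x,y)<\rho(x,z).\tag{7}$$

Let $G_l$ be the union of the hubs of the cells of batch greater than $l$. Let $Y_j$ be the union of those children, of cells of batch at least $j$, which are not good; hubs are included. The cells of one batch are disjoint, so
$$\mu G_l\le2\eta_{l+1}\le2^{1-l}p_l^2,\qquad\mu Y_j\le2^{2-j}.\tag{8}$$

Say that a point has colour $i$ if all but finitely many of the cells containing it do, and let $E_i$ be the set of such points. Then
$$\text{if }j(\tau)>l,\text{ every point of }\tau\setminus G_l\text{ has the colour of }\tau.\tag{9}$$
Since $\mu G_l\to0$, $E_0\cup E_1$ is conegligible. A cell of generation $d$ has batch at least $d$, so passes at most a fraction $\eta_d\le2^{-d-2}$ of its mass to its hubs. Summing over $d$,
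$$\mu(\tau\cap E_i)\ge\tfrac12m_\tau\text{ if }\tau\text{ has colour }i.\tag{10}$$

Set $\mu_i=(\mu\llcorner E_i)/\mu E_i$ and $E=E_1$. Every cell has children of both colours, so both measures have support $K$.

**(c)** To prove (i) it is enough, by 3Ba, to show that $\mu_i$ is nearly uncrowded. Take $\epsilon>0$ and $L\ge1$. Choose $j\ge1$ such that $A=E_i\setminus Y_j$ has $\mu_iA\ge1-\epsilon$. Let $t_0>0$ be the least $\mu_i$-measure of a child of a cell of batch less than $j$. Put
$$Z_n=(K\setminus E_i)\cup\bigcup\{G_l:p_l\le2L/n\}.$$
By (8),
$$\sum_nn\mu_iZ_n\le\frac1{\mu E_i}\sum_l\Bigl(\frac{2L}{p_l}\Bigr)^2\mu G_l<\infty.$$
Suppose that $t=L/n<t_0$ and $z\in K\setminus Z_n$. Let $S=(A\cap R(z,t))\setminus\{z\}$, where $R$ is defined from $\mu_i$. Then $\mu S\le12t$.

**P** For $x\in S$, let $\sigma_l$ be the last cell containing both $x$ and $z$; say that $x$ leaves $z$ at $\sigma_l$. Let $\tau\ni x$ and $\tau'\ni z$ be the children of $\sigma_l$ concerned, with centres $a$ and $b$. By (7), $\tau\subseteq U(x,\rho(x,z))$, so $\mu_i\tau\le t<t_0$ and $j(\sigma_l)\ge j$. As $x\in E_i\setminus Y_j$, the child $\tau$ is good and $\sigma_l$ has colour $i$.

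By (10), each ordinary child of $\sigma_l$ has $\mu_i$-measure at least $\frac12p_l$. So $p_l\le2t$, and therefore $z\notin G_l$. Since $z\in E_i$, (9) shows that $\tau'$ has colour $i$, that is, $\tau'$ is ordinary. By (5), $U(x,\rho(x,z))$ includes at least $\operatorname{rk}(a,b)$ ordinary children of $\sigma_l$, so $\operatorname{rk}(a,b)\le2t/p_l$.

If $S\ne\emptyset$, take the first cell $\sigma_l$ on the branch of $z$ at which some point of $S$ leaves $z$. By (T2), the points of $S$ leaving there lie in at most $10t/p_l$ ordinary children, of total mass at most $10t$. The rest of $S$ lies in $\tau'$, which has mass $p_l\le2t$. **Q**

So 3A is satisfied with $A_n=A$ and $C=12L/\mu E_i$.

**(d)** For (ii), take $\gamma$ such that $\gamma^{-1}\mu\le\mu'\le\gamma\mu$, and sample from $\mu'$. When $l+1\ge\gamma$, the probability that $\omega[T_l]$ misses some hub of a cell of batch at most $l$ is at most $2^{-l}$, by (4). The probability that $\omega[T_l]$ meets $G_l$ is at most $\gamma2^{-l}$, by (6) and (8). So almost every $\omega$ has the following properties for all large $l$:

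— $\omega[T_l]$ meets every hub of every cell of batch at most $l$;

— $\omega[T_{l+1}]$ does not meet $G_{l+1}$.

Fix such $\omega$ and $l$, and suppose that $T_l\le n<T_{l+1}$. Let $\mathcal F$ be the family of cells which are listed but undivided at the start of stage $l$. It is a partition of $K$ into cells $\sigma_k$ with $k\ge l$ and $j(\sigma_l)\le j(\sigma_k)\le l$.

Let $W$ be the union of $\sigma_l$, of $Y_{j(\sigma_l)}$, and of those ordinary children of members of $\mathcal F\setminus\{\sigma_l\}$ which meet $\omega[n]$. There are at most $n$ of these children, and by (6) each has mass at most $2^{-l}/T_{l+1}$. So
$$\mu W\le m_{\sigma_l}+2^{2-j(\sigma_l)}+2^{-l},$$
which tends to $0$ as $l\to\infty$.

If $x\in K\setminus W$, then $x$ and its neighbour $z$ in $\omega{\restriction}n$ have opposite colours. **P** Let $\sigma_k\in\mathcal F$ contain $x$, so that $k>l$. As $x\notin Y_{j(\sigma_l)}$, it has the colour of $\sigma_k$ and lies in a good child of $\sigma_k$. This child does not meet $\omega[n]$, while every hub of $\sigma_k$ does. By (7), $z\in\sigma_k$. By (T1) and (5), $z$ is not in any of the other ordinary children. So $z$ lies in a hub of $\sigma_k$. This hub has batch $k+1>l+1$, and $z\notin G_{l+1}$, so $z$ has the colour of the hub, by (9). **Q**

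Since $\mu'W\le\gamma\mu W$, this proves (ii).

**(e)** Now suppose that the traps are linear. Assign to each cell $\tau$ an interval of length $m_\tau$, starting from $[0,1]$. The interval of a cell is shared among its children, the ordinary ones coming first in their linear order. This defines a continuous map $\pi:K\to[0,1]$ which carries $\mu$ to Lebesgue measure $\mu_L$ and is injective off a countable set. Any Borel set $D\subseteq K$ therefore differs by a countable set from $\pi^{-1}[D']$ for some Borel set $D'$.

For $\mu_i$-almost every $x\in D$, $x$ belongs to $E_i\setminus Y_j$ for some $j$ and $\pi(x)$ is a density point of $D'$. Take such an $x$. Let $B=B(x,\delta)$, and let $\sigma_l$ be the smallest cell including $B$. As $\delta\downarrow0$, $l\to\infty$. So for small $\delta$ the cell $\sigma_l$ has colour $i$, and its child containing $x$ is ordinary. By (7), this child is included in $B$.

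By linearity and (5), the ordinary children meeting $B$ are consecutive, and all but perhaps the two extreme ones are included in $B$. If there are $k$ of them, at least $\max(1,k-2)\ge k/3$ are included in $B$. So $\mu(B\cap E_i)\ge kp_l/6$, by (10). The $k$ children correspond to an interval $I$ of length $kp_l$ containing $\pi(x)$. By (9), the rest of $B\cap E_i$ lies in $G_l$. Hence
$$\frac{\mu_i(B\setminus D)}{\mu_iB}\le\frac{6(\mu_L(I\setminus D')+\mu G_l)}{kp_l}\le6\frac{\mu_L(I\setminus D')}{\mu_LI}+12\cdot2^{-l}\to0$$
as $\delta\downarrow0$. This proves (iii).

**4C Corollary** On a complete rich metric space, every finite graph arises in 2Db from a family of regular probability measures.

**proof** The space has no isolated points, so there are as many disjoint non-empty open sets as we need. For each non-edge $\{i,j\}$, take a pair of measures from 4B in an open set of its own, and give one to $i$ and the other to $j$. Give each vertex also a point mass in an open set of its own. Let $\mu_i$ be the normalized sum of the measures given to $i$.

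By 2Dc, each $\mu_i$ is regular, and so is $\mu_i+\mu_j$ when $\{i,j\}$ is an edge. Otherwise $\mu_i+\mu_j$ dominates an irregular measure, and is irregular by 2Da.

**4D Remark** Theorem 2Db does not extend to infinite sums. In the proof of 4B, let $\tau$ be either $\sigma_0$ or a hub, and let $K_\tau$ be $\tau$ with all the hubs properly inside it removed. These sets are compact and disjoint, they cover $E_0\cup E_1$, and each has a single colour. By 2Da and 2Dc, every finite sum of the measures $\mu\llcorner K_\tau$ is regular. Their full sum $\mu$ is not.

## 5 Rich spaces

**5A Proposition** Every infinite-dimensional Banach space is linearly rich.

**proof** In Euclidean space with orthonormal basis $e_0,\dots,e_N$, put $a_i=e_i+\frac iNe_N$ for $i<N$, and $Q=\{0\}$. For $i\ne j$,
$$\|a_i\|^2<2<2+\frac{(i-j)^2}{N^2}=\|a_i-a_j\|^2.$$
So we have a linear trap. It is defined by finitely many strict inequalities, which survive any embedding of distortion close enough to $1$. Dvoretzky's theorem (Dvoretzky 61) provides such embeddings of every finite-dimensional Euclidean space in every infinite-dimensional Banach space. Finally, scale and translate.

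**5B Proposition** The Heisenberg group with its Korányi metric is rich.

**proof (a)** The group is $\mathbb C\times\mathbb R$ with the product
$$(z,t)(w,s)=(z+w,\ t+s+2\operatorname{Im}z\bar w).$$
The metric is $\rho(p,q)=\|p^{-1}q\|$, where $\|(z,t)\|=(|z|^4+t^2)^{1/4}$ (Cygan 81); it is complete. Left translations are isometries, and $\delta_\eta(z,t)=(\eta z,\eta^2t)$ multiplies distances by $\eta$. So it is enough to find the traps somewhere in the group. I use points with rapidly decreasing norms and rotating arguments, as in the counterexamples to Besicovitch's covering lemma in Sawyer & Wheeden 92 and Korányi & Reimann 95. To obtain (T2) the rotation is continued through many turns.

Given $\epsilon>0$, fix an integer $H\ge\max(3,2/\epsilon)$. Let $L\ge2$ be any integer, put $N=HL$, and take $T>1/\sin\frac\pi L$. Set $p_j=(e^{\pi ij/L},-T)$. Writing $\phi=\pi(k-j)/L$,
$$\begin{aligned}\rho(p_j,\delta_\eta p_k)^4&=(1-2\eta\cos\phi+\eta^2)^2+(T+2\eta\sin\phi-\eta^2T)^2\\&=1+T^2+4\eta\kappa(k-j)+O(\eta^2)\end{aligned}\tag{11}$$
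as $\eta\downarrow0$, where $\kappa(d)=T\sin\frac{\pi d}L-\cos\frac{\pi d}L$. The function $\kappa$ has period $2L$. It is positive at $1,\dots,L$ and negative at $L+1,\dots,2L$.

**(b)** Form the list
$$a_0,\dots,a_{L-1},\ q_0,\ a_L,\dots,a_{2L-1},\ q_1,\ \dots,\ a_{N-1},\ q_{H-1}.$$
Give $a_j$ the type $j$, and $q_h$ the type $hL$. If the term in place $v$ has type $k$, let it be the point $\delta_{\eta^v}p_k$. For $0<\eta<1$ these points are distinct.

Suppose that $a_j$ is in place $v$, and $u\ge1$. By (11), the fourth power of its distance from a term of type $k$ in place $v+u$ is
$$\eta^{4v}\bigl(1+T^2+4\eta^u\kappa(k-j)+O(\eta^{2u})\bigr).$$
For the term in place $v-u$ it is $\eta^{4(v-u)}(1+T^2+O(\eta))$. So we can fix $\eta$ so small that, for every $j$, the other terms come in the following order of strictly increasing distance from $a_j$:

— first the later terms with $\kappa(k-j)<0$, in the order of the list;

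— then the later terms with $\kappa(k-j)>0$, in reverse order;

— then the earlier terms, in reverse order.

Set $P=\{a_j:j<N\}$, $P'=\{a_j:j<N-2L\}$ and $Q=\{q_h:h<H\}$. Then $\#(P\setminus P')=2L\le\epsilon N$.

**(c)** Suppose that $hL\le j<(h+1)L$. Then $\kappa(hL-j)<0$. Every term between $a_j$ and $q_h$ is an $a_k$ with $0<k-j<L$, so has $\kappa(k-j)>0$. Thus $q_h$ is the term nearest to $a_j$, and (T1) holds.

**(d)** Put $D=\{d\ge1:\kappa(d)<0\}$, and observe that $\#(D\cap[1,y])\ge y/3$ for every integer $y\ge2L$. Fix $k<N$ and $r\ge1$. The indices $j<N-2L$, other than $k$, with $\operatorname{rk}(a_j,a_k)\le r$ fall into three classes.

If $j>k$, the rank is at least $j-k$. This allows at most $r$ indices.

If $k-j\in D$, the rank is $\#(D\cap[1,k-j])$, which is different for different $j$. This also allows at most $r$ indices.

If $j<k$ and $k-j\notin D$, the rank is at least $1+\#(D\cap[1,N-1-j])\ge(N-j)/3$. This allows at most $3r$ indices.

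So (T2) holds. Since $L$ can be arbitrarily large while $H$ is fixed, the group is rich.

**5C Proposition** Let $(X,\rho)$ be a metric space, $Y\subseteq X$ a non-empty separable set without isolated points, and $\epsilon>0$. There is a metric $\rho'$ on $X$, with $\rho\le\rho'\le(1+\epsilon)\rho$, such that $(Y,\rho')$ is linearly rich. If $X=Y=\mathbb R$ with its usual metric, $\rho'$ can be translation-invariant.

**Remark** Bi-Lipschitz changes of metric are used to destroy covering properties in Preiss 83 and Le Donne & Rigot 17. Here we must also prescribe the order of the distances.

**proof (a)** List the pairs $(U_k,N_k)$ consisting of a non-empty member of a countable base for $Y$ and an integer $N_k\ge2$. Divide $\{1,2,\dots\}$ into successive intervals $J_k$ with $N_k$ members, and choose $q_k\in U_k$. Take $1=s_0<s_1<\dots<\min(2,1+\epsilon)$.

Choose points $a_i$ in turn, with $a_i\in U_k\setminus\{q_k\}$ for $i\in J_k$, so that the numbers $r_i=\rho(a_i,q_k)$ satisfy $r_{i+1}\le\frac12r_i$ and
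$$b_i:=s_{i-1}(r_i+r_{i+1})<s_i(r_i-r_{i+1})=:b_i'.$$
Then $r_i<b_i<b_i'<2r_i$.

For $i\in J_k$ put $S_i=\{q_k\}\cup\{a_j:i<j\in J_k\}$, so that $|\rho(a_i,y)-r_i|\le r_{i+1}$ for $y\in S_i$. Choose numbers $v_i(y)\in\left]b_i,b_i'\right[$, strictly increasing as $y$ runs through $q_k,a_{i+1},a_{i+2},\dots$ in $S_i$. If they are close enough together, there is a pseudometric $d_i$ on $X$ such that
$$d_i\le s_i\rho,\qquad d_i\le b_i',\qquad d_i(a_i,y)=v_i(y)\text{ for }y\in S_i.\tag{12}$$
**P** Extend $v_i$ to a $1$-Lipschitz function $\psi_i:X\to\left]b_i,b_i'\right[$. Put $f_i(x)=\min(s_i\rho(x,a_i),\psi_i(x))$ and $d_i(x,y)=|f_i(x)-f_i(y)|$. **Q**

**(b)** Set $\rho'=\max(\rho,\sup_id_i)$, and take $y\in S_i$. Then $\rho(a_i,y)\le b_i$, and $d_j(a_i,y)\le s_{i-1}\rho(a_i,y)\le b_i$ for $j<i$. For $j>i$ we have $d_j(a_i,y)\le2r_j\le r_i$. So
$$\rho'(a_i,y)=v_i(y)\in\left]r_i,2r_i\right[.$$
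These intervals are disjoint and move downwards as $i$ increases. So for $i\in J_k$ the point $q_k$ is nearer to $a_i$ than any other $a_j$ with $j\in J_k$, and $\rho'(a_i,a_j)$ increases strictly as $j$ moves away from $i$ in either direction within $J_k$. Thus $P=\{a_i:i\in J_k\}$ and $Q=\{q_k\}$ form a linear trap in $U_k$.

**(c)** On the real line, choose $a_i>q_k$, so that the distances $|a_i-y|$, for $y\in S_i$, are distinct. Take the $v_i(y)$ so close together that there is a $1$-Lipschitz $\psi_i:\left[0,\infty\right[\to\left]b_i,b_i'\right[$ with $\psi_i(|a_i-y|)=v_i(y)$. Put $g_i(t)=\min(s_i|t|,\psi_i(|t|))$.

This function is subadditive. If $g_i(t)=s_i|t|$, then $g_i(t+u)\le g_i(t)+g_i(u)$ because $g_i$ is $s_i$-Lipschitz, and likewise with $t$ and $u$ exchanged. In the remaining case $g_i(t)+g_i(u)>2b_i>b_i'\ge g_i(t+u)$. So $d_i(x,y)=g_i(x-y)$ is a translation-invariant pseudometric satisfying (12), and (b) applies.

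**5D Corollary** (a) The conclusions of 4B(i)–(ii) and 4C hold on all the spaces of 1Cb, and 4B(iii) holds as well in cases (β) and (γ).

(b) The regular probability measures on a Banach space form a convex set iff the space is finite-dimensional.

(c) Let $(X,\rho)$ be complete and separable. The regular probability measures form a convex set for every metric bi-Lipschitz equivalent to $\rho$ iff $X$ is countable.

**proof** For (a), use 5A–5C, taking $Y$ in 5C to be a non-empty perfect set. For (b), add 3D. For (c), add the fact that point-supported measures are regular, by 2B and 2Ce.

## 6 Convexity without universal regularity

**6A Example** There is a compact metric space on which the regular probability measures form a convex set, but on which not every probability measure is regular.

**proof (a)** Give $X=\{0,1\}^{\mathbb N}$ its lexicographic order. The function $h(x)=\sum_j4^{-j-1}x(j)$ is strictly increasing, with values in $[0,\frac13]$. Set $\rho(x,x)=0$ and
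$$\rho(x,y)=4^{-k}(1+h(x)+h(y))\quad\text{if }x,\ y\text{ first differ at }k.$$
Then $4^{-k}\le\rho(x,y)\le\frac534^{-k}$ and $|h(x)-h(y)|\le\rho(x,y)$.

Of three distinct points, two, say $x$ and $y$, agree with each other for longer than with the third, $z$. Then $\rho(x,y)$ is the least of the three distances, and $|\rho(x,z)-\rho(y,z)|\le|h(x)-h(y)|\le\rho(x,y)$. So $\rho$ is a metric, and it gives the usual topology.

By a cylinder I mean the set of sequences with a given initial segment. If $x\notin\omega[n]$, its neighbour is the lexicographically first sample point in the smallest cylinder about $x$ which meets $\omega[n]$.

**(b)** Here is an irregular measure. Let $J_0,J_1,\dots$ be independent, with $J_l=N_l$ with probability $2^{-l-2}$, and $J_l$ otherwise uniform on $\{0,\dots,N_l-1\}$. Let $\mu$ be the law of the sequence $0^{J_0}10^{J_1}1\dots$. The set $G$ on which $J_l=N_l$ for some $l$ has measure at most $\frac12$.

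The $N_l$ are chosen in turn. Given $N_0,\dots,N_{l-1}$, take $n_l>l$ so large that, with probability at least $1-2^{-l}$, every possible value of $(J_0,\dots,J_{l-1})$ occurs in $\omega[n_l]$ together with $J_l=N_l$. This probability does not depend on $N_l$. Now put $N_l=2^ln_l$.

On this event, suppose that $x$ is a sequence of the above form and that $j=J_l(x)$ is not the value of $J_l$ at any point of $\omega[n_l]$. Let $\sigma$ consist of the first $l$ words of $x$. The smallest cylinder about $x$ meeting the sample is that of $\sigma0^j$, and its first sample point begins with $\sigma0^{N_l}1$. So the neighbour of $x$ belongs to $G$. The excluded points have measure at most $2^{-l-2}+2^{-l}$. Thus $\int F(\omega{\restriction}n_l,\chi G)d\mu\to1$ almost surely, and $\mu$ is not regular.

**(c)** Now let $\mu$ be any atomless regular probability measure on $X$. By 3Ca, it will be enough to show that $\mu$ is uncrowded. The non-decreasing function $\pi(x)=\mu\{y:y\le x\}$ carries $\mu$ to Lebesgue measure on $[0,1]$.

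Fix $\epsilon>0$ and $L\ge1$. For $n\ge2L$ write $t=L/n$. Let $C'(x)$ be the largest cylinder about $x$ of measure at most $t$, and $C(x)$ the next larger one, so that $\mu C(x)>t$. Put $a(x)=\pi(\min C(x))$.

**(i)** If $x\in R(z,t)$, then either $|\pi(x)-\pi(z)|\le t$ or $\pi(z)-t\le a(x)\le\pi(z)$. **P** The first alternative holds if $z\in C'(x)$. Otherwise, the largest cylinder about $x$ omitting $z$ includes $C'(x)$. It is also included in $U(x,\rho(x,z))$, so has measure at most $t$, and must be $C'(x)$. Thus $z\in C(x)$, and $U(x,\rho(x,z))$ includes $\{y\in C(x):y<z\}$, which has measure $\pi(z)-a(x)$. **Q**

**(ii)** For each $x$, its neighbour $z$ in $\omega{\restriction}n$ satisfies $a(x)\le\pi(z)\le a(x)+2t$ with probability at least $(1-t)^n-(1-2t)^n$. **P** If $\mu C(x)\le2t$, it is enough that the sample meet $C(x)$. This has probability at least $1-(1-t)^n$, which is at least the stated bound by convexity. Otherwise $\{y\in C(x):\pi(y)\le a(x)+2t\}$ has measure $2t$, and it is enough that the sample meet this set and miss $C'(x)$. **Q**

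For large $n$ the bound in (ii) is at least $c=\frac12(e^{-L}-e^{-2L})>0$.

**(d)** For $M\ge1$, call an interval $\left[qt,(q+1)t\right[$, where $q\in\mathbb N$, **heavy** if the set of $x$ for which it contains $a(x)$ has measure greater than $Mt$. Let $A_{nM}$ be the set of $x$ for which $a(x)$ is not in a heavy interval. By (c-i),
$$\mu(A_{nM}\cap R(z,t))\le(2+2M)t$$
for every $z$. So we need only find an $M$ such that $\mu A_{nM}\ge1-\epsilon$ for all large $n$.

Suppose that there is none. Let $W_{nM}$ be the inverse image under $\pi$ of the union of the intervals $[qt,(q+3)t]$ for which $\left[qt,(q+1)t\right[$ is heavy. There are at most $1/(Mt)$ heavy intervals, so $\mu W_{nM}\le3/M$. Choose $M_k$ with $\sum_k3/M_k<c\epsilon$, and $n_k\to\infty$ with $\mu A_{n_kM_k}<1-\epsilon$. Then $W=\bigcup_kW_{n_kM_k}$ has measure less than $c\epsilon$. But by (c-ii)
$$\iint F(\omega{\restriction}n_k,\chi W)\,d\mu\,\lambda(d\omega)\ge c\epsilon$$
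for all large $k$. As $\mu$ is regular, these integrals tend to $\mu W$, which is a contradiction. So $\mu$ is uncrowded.

**6B Remark** The measure in 6Ab fails even in mean, so this space is not σ-finite-dimensional (see Pestov p25). Nevertheless no irregular measure on it is a finite sum of regular ones.

## 7 Problems

**7A** Is there a geometric description of the complete separable metric spaces on which the regular probability measures form a convex set? By 4B they have no closed rich subspace, and by 6B they need not be σ-finite-dimensional.

**7B** In the Heisenberg group, can a pair of measures satisfy all three conclusions of 4B? The traps of 5B are not linear, so I have proved only (i) and (ii) there.

## References

Bass J.J. [12] 'Mycielski-regular measures', Real Analysis Exchange 37 (2011/12) 363-374.

Cérou F. & Guyader A. [06] 'Nearest neighbor classification in infinite dimension', ESAIM Probab. Stat. 10 (2006) 340-355.

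Cygan J. [81] 'Subadditivity of homogeneous norms on certain nilpotent Lie groups', Proc. Amer. Math. Soc. 83 (1981) 69-70.

Devroye L. & Györfi L. [85] *Nonparametric Density Estimation: the $L_1$ View.* Wiley, 1985.

Devroye L., Györfi L., Krzyżak A. & Lugosi G. [94] 'On the strong universal consistency of nearest neighbor regression function estimates', Ann. Statist. 22 (1994) 1371-1385.

Dvoretzky A. [61] 'Some results on convex bodies and Banach spaces', pp. 123-160 in *Proc. Internat. Sympos. Linear Spaces.* Jerusalem, 1961.

Fremlin D.H. [10] 'Problem GO', note, version of 30.10.10.

Györfi L., Pestov V.G., Walk H. & Weiss R. [p26] 'On $k$-nearest-neighbor regression in metric spaces', arXiv:2610.41896.

Korányi A. & Reimann H.M. [95] 'Foundations for the theory of quasiconformal mappings on the Heisenberg group', Adv. Math. 111 (1995) 1-87.

Le Donne E. & Rigot S. [17] 'Besicovitch covering property for homogeneous distances on the Heisenberg groups', J. Eur. Math. Soc. 19 (2017) 1589-1617.

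McDiarmid C. [89] 'On the method of bounded differences', pp. 148-188 in *Surveys in Combinatorics 1989.* Cambridge U.P., 1989.

Pestov V.G. [p25] 'Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III', arXiv:2512.17058.

Preiss D. [79] 'Invalid Vitali theorems', pp. 58-60 in *Abstracta, 7th Winter School on Abstract Analysis.* Prague, 1979.

Preiss D. [83] 'Dimension of metrics and differentiation of measures', pp. 565-568 in *General Topology and its Relations to Modern Analysis and Algebra V.* Heldermann, 1983.

Sawyer E. & Wheeden R.L. [92] 'Weighted inequalities for fractional integrals on Euclidean and homogeneous spaces', Amer. J. Math. 114 (1992) 813-874.

Stone C.J. [77] 'Consistent nonparametric regression', Ann. Statist. 5 (1977) 595-645.
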